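# Accelerated rates without restarts for two conjugate gradient methods with accurate line search on quasi-self-concordant functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a damped Dai-Yuan conjugate gradient formula that uses no problem constants and gives sufficient descent for every line search. Suppose that the objective is convex, that its gradient is $L$-Lipschitz on a level set of radius $R$, and that the line searches are exact or have relative errors with sum at most one. If the objective is quasi-self-concordant with constant $M$, as in logistic regression, then the error after $k$ iterations is $O((1+MR)LR^2/k^2)$. Under strong convexity with condition number $\kappa$, and for fixed $MR$, the method needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. If instead the convex objective is only assumed to be $C^4$, the error is $O(k^{-3/2})$, and it is $O(k^{-4})$ under quartic growth. The original Fletcher-Reeves method with exact line search also attains the accelerated orders on quasi-self-concordant functions, with a much larger constant that depends only on $MR$. In contrast, the modified Liu-Storey and Polak-Ribière-Polyak methods with exact line search can need $\Omega(\kappa\log(1/\varepsilon))$ iterations even when $MR\le1$.

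**Mathematics Subject Classification (2010)** 90C25 · 90C60 · 65K05

## 1 Introduction

Conjugate gradient methods are used because they store little and are usually much faster than steepest descent. Their speed is well understood on quadratic functions. The aim of this paper is to prove global, dimension-free bounds of the same order on a standard class of nonquadratic functions, without restarts.

We consider the problem

$$\min\{f(x)\mid x\in \mathbb R^n\} \tag{1.1}$$

and the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. Put $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$. The Fletcher-Reeves [1], Polak-Ribière-Polyak [2, 3] and Dai-Yuan [4] formulas are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

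Building on Hager and Zhang [5], Liu and Wang [6] introduced the modified Liu-Storey formula

$$\beta_k^{VLS}=\max\left\{-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-u\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2},\ 0\right\},\qquad u>\frac14. \tag{1.5}$$

They proved sufficient descent and global convergence. Their search was for a formula that is both safe and efficient without restarts, and they supported its efficiency by experiments.

Existing theory says little about this efficiency. On smooth convex functions, Nesterov's method attains the optimal orders $1/k^2$ and $\sqrt\kappa\log(1/\varepsilon)$ [7]. The classical conjugate gradient methods do not [8], and Das Gupta et al. [9] give examples on which FR and PRP do no better than steepest descent. Certain methods with exact subspace searches also fail to accelerate [10]. The $n$-step quadratic convergence of Cohen [11] is local and needs restarts; see also [12]. Karimi and Vavasis [13, 14] obtain optimal bounds by switching to an accelerated method when progress is poor, which leaves the form (1.3). The heavy-ball results in [15] use parameters chosen from bounds on higher derivatives. We know of no global bound of accelerated order for (1.2)-(1.3) with a line search that covers even logistic regression.

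We prove such bounds for *quasi-self-concordant* functions [16, 17]. These are the convex functions with

$$|\nabla^3f(x)[u,v,v]|\le M\|u\|\,v^T\nabla^2f(x)v.$$

Let $R$ be the radius of the initial level set. With line searches that are exact, or whose relative errors have sum at most one, Algorithm 2.1 below satisfies

$$f(x_k)-\min f=O\big((1+MR)LR^2/k^2\big).$$

Its iteration count is proportional to $\sqrt\kappa$ under strong convexity. These orders in $k$ and $\kappa$ cannot be improved even on quadratics of large dimension [8]. With the same line searches, the method has the rate $O(k^{-3/2})$ on every convex $C^4$ function with a bounded level set, and $O(k^{-4})$ if the function also has quartic growth. On quasi-self-concordant functions with exact line search, we further show that the unmodified FR method is accelerated, with a constant depending only on $MR$, whereas VLS and PRP are not.

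We do not claim that the dependence on $MR$ or the exponent $3/2$ is sharp. With a fixed Wolfe tolerance, our bound keeps a term of order $1/k$.

Several ideas are borrowed. Scaling $\beta_k^{DY}$ by a factor at most one appears in [18]. Monitoring $g_{k+1}^Tg_k$ is due to Powell [19], and Dai and Kou [20] monitor how far a line profile is from a parabola; both use these quantities to restart. An auxiliary point in the analysis of linear conjugate gradients occurs in [13], and ours moves by a doubled Polyak step [21]. The flatness condition in Lemma 3.4 is of the type used in [22].

Section 2 states the algorithm, the assumptions and two lemmas. Section 3 proves the convergence theorems. Section 4 treats the FR and VLS methods.

## 2 The sufficient descent property

The line search may be the general Wolfe line search of [6]:

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.1}$$

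$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{2.2}$$

where $0<\delta<\sigma_1<1$ and $\sigma_2\ge0$. Write $a_+=\max\{a,0\}$.

**Algorithm 2.1:**

Step 1: Choose $x_1$. Set $d_1=-g_1$, $L_0=0$ and $k=1$.

Step 2: If $g_k=0$, stop. Otherwise find $\alpha_k>0$ by a line search and compute $x_{k+1}$ by (1.2).

Step 3: Compute

$$t_k=-g_k^Ts_k,\qquad D_k=f(x_k)-f(x_{k+1}),\qquad \omega_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k},$$

$$c_k=\frac{g_{k+1}^Tg_k}{t_k},\qquad L_k=\max\Big\{L_{k-1},\frac{\|y_k\|^2}{t_k}\Big\}.$$

Step 4: Generate $d_{k+1}$ by (1.3) with

$$\theta_{k+1}=(1-|\omega_k|)_+\min\Big\{1,\ \frac{2(D_k)_+}{t_k},\ \frac{L_k}{(c_k)_+}\Big\}, \tag{2.3}$$

$$\beta_{k+1}=\frac{\theta_{k+1}\|g_{k+1}\|^2}{(1+\theta_{k+1}\omega_k)(-g_k^Td_k)}. \tag{2.4}$$

The last entry of the minimum is $+\infty$ when $c_k\le0$.

Step 5: Increase $k$ by one and return to Step 2.

For $\theta_{k+1}=1$, formula (2.4) is $\beta_{k+1}^{DY}$. On a strictly convex quadratic with exact line search, we have $\omega_k=0$, $2D_k=t_k$ and $c_k=0$, so the algorithm is the linear conjugate gradient method.

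The rates are proved under the following assumption.

**Assumption (H):**

(i) $f$ is convex and of class $C^3$, and $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

(ii) $H(x):=\nabla^2f(x)\preceq LI$ on $\Omega$.

(iii) There are $M,Q\ge0$ such that, for $x\in\Omega$ and all $u,v$,

$$|\nabla^3f(x)[u,v,v]|\le\|u\|\Big(M\,v^TH(x)v+Q\|v\|\sqrt{v^TH(x)v}\Big). \tag{2.5}$$

The case $Q=0$ is quasi-self-concordance. For the logistic loss with data vectors $a_i$, with or without a quadratic regularizer, one may take $M=\max_i\|a_i\|$ and $Q=0$ [16].

Every convex $C^4$ function satisfies (2.5) on a bounded level set, by Glaeser's argument [23]. Indeed, let $B>0$ bound $\|\nabla^4f\|$ within distance one of $\Omega$. For $\|u\|=1$, the function $\psi(\lambda)=v^TH(x+\lambda u)v$ is nonnegative, so

$$|\psi'(0)|\le\psi(0)/\lambda+B\|v\|^2\lambda/2\qquad(0<\lambda\le1).$$

Optimizing over $\lambda$ gives (2.5) with $M=2$ and $Q=\sqrt{2B}$.

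We normalize the directions by

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad P_k=\|p_k\|,\qquad G_k=\|g_k\|.$$

Then $s_k=t_kp_k$, $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=\omega_k$. For $k\ge2$, put $b_k=1+\theta_k\omega_{k-1}$.

**Lemma 2.1** For any line search, Algorithm 2.1 satisfies

$$g_k^Td_k\le-\tfrac45\|g_k\|^2. \tag{2.6}$$

Moreover, for $k\ge2$,

$$p_k=\theta_kp_{k-1}-\frac{b_kg_k}{G_k^2},\qquad P_k^2=\theta_k^2P_{k-1}^2+\frac{1-\theta_k^2\omega_{k-1}^2}{G_k^2}. \tag{2.7}$$

**Proof.** By (2.3), $|\theta_k\omega_{k-1}|\le1/4$, so $b_k\in[3/4,5/4]$. By (2.4),

$$d_k=-g_k+\frac{\theta_kG_k^2}{b_k}p_{k-1},$$

and hence $g_k^Td_k=-G_k^2/b_k$. This gives (2.6) and the first identity in (2.7). The second follows by taking squared norms. □

The next identity controls the loss of orthogonality between successive gradients. It involves the quantity

$$E_k=y_k^Ts_{k-1}-y_{k-1}^Ts_k,$$

which vanishes on quadratics.

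**Lemma 2.2** For $k\ge2$,

$$c_k=\theta_kc_{k-1}+\frac{G_k^2}{b_k}\left[\frac{\theta_k\omega_{k-1}-\omega_k}{t_k}-\frac{\theta_k(1-\theta_k)}{t_{k-1}}+\frac{\theta_kE_k}{t_kt_{k-1}}\right]. \tag{2.8}$$

For $k\ge1$,

$$\frac{G_k^2+G_{k+1}^2}{t_k}=\frac{\|y_k\|^2}{t_k}+2c_k. \tag{2.9}$$

**Proof.** By (2.7), $g_k=(G_k^2/b_k)(\theta_kp_{k-1}-p_k)$. Since $y_k^Tp_k=1+\omega_k$,

$$t_kc_k=G_k^2+y_k^Tg_k=\frac{G_k^2}{b_k}\big(\theta_k\omega_{k-1}-\omega_k+\theta_ky_k^Tp_{k-1}\big).$$

The definition of $E_k$ and (2.7) give

$$y_k^Tp_{k-1}=\frac{t_k\,y_{k-1}^Tp_k+E_k}{t_{k-1}},\qquad y_{k-1}^Tp_k=\theta_k-1+\frac{b_kt_{k-1}c_{k-1}}{G_k^2}.$$

Substitution proves (2.8). Identity (2.9) is the expansion of $\|y_k\|^2$. □

Identities (2.7)-(2.9) use only (2.4). They hold for any numbers $\theta_k$ with $b_k>0$, and we use this in Section 4.

## 3 Global convergence and rates of the modified method

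We first record that the usual convergence guarantee holds without convexity. The argument is that of [4].

**Theorem 3.1** Suppose that $\Omega$ is bounded and that $\nabla f$ is Lipschitz continuous in a neighborhood of $\Omega$. If the steps satisfy (2.1)-(2.2), then Algorithm 2.1 either stops or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof.** Under these hypotheses, descent directions satisfy the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ [6, Lemma 3.1]. In our notation, $\sum_kP_k^{-2}<\infty$. If $G_k\ge\gamma>0$ for all $k$, then (2.7) gives $P_k^2\le k/\gamma^2$, which is a contradiction. □

In the rest of this section, Assumption (H) holds. Fix a minimizer $x^*$ and put

$$r_k=x_k-x^*,\qquad \phi_k=f(x_k)-f(x^*),\qquad R=\max_{x\in\Omega}\|x-x^*\|,\qquad S_k=\sum_{i\le k}|\omega_i|.$$

Fix $\delta\in(0,1)$. We call a step **admissible** if $|\omega_k|\le1/2$ and either (2.1) holds or $\omega_k\le0$.

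Exact steps are admissible and have $S_k=0$. General Wolfe steps with $\sigma_1,\sigma_2\le\sigma\le1/2$ are admissible and have $S_k\le\sigma k$. Admissible steps give $\theta_{k+1}>0$, so the method never restarts.

All steps are now assumed admissible. We consider only indices at which the algorithm has not stopped. The letters $c,C$ denote positive constants that depend only on $\delta$.

Let $h_k(t)=f(x_k+tp_k)$, so that $h_k'(0)=-1$ and $h_k'(t_k)=\omega_k$. Convexity and admissibility give

$$t_k\ge D_k\ge\delta\max_{0\le t\le t_k}\big(h_k(0)-h_k(t)\big). \tag{3.1}$$

In particular, every step stays in $\Omega$. Since $h_k''\le LP_k^2$, we have $t_k\ge1/(2LP_k^2)$. We also have $\|y_k\|^2\le Ly_k^Ts_k=L(1+\omega_k)t_k$. Therefore

$$D_k\ge\frac{c}{LP_k^2},\qquad L_k\le\frac32L. \tag{3.2}$$

The first lemma bounds the normalized directions. It does not use (2.5).

**Lemma 3.1** We have $\phi_kP_k\le2R$ for all $k$.

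**Proof.** Put $z_k=x_k+2\phi_kp_k$. It suffices to prove that $\|z_k-x^*\|\le3R$. Convexity gives $g_k^Tr_k\ge\phi_k$ and hence $\phi_k/G_k\le R$. The first of these inequalities yields $\|z_1-x^*\|\le\|r_1\|\le R$.

Assume the claim for $k$. Write $\theta=\theta_{k+1}$, $\omega=\omega_k$ and $\vartheta=\min\{1,2D_k/t_k\}$, and put

$$\tilde z=x_{k+1}+2\phi_{k+1}\vartheta p_k.$$

If $t_k\le2\phi_{k+1}$, then

$$t_k-2D_k\le(1-\vartheta)t_k\le2(1-\vartheta)\phi_{k+1},$$

so $\tilde z$ lies on the segment $[x_k,z_k]$. Otherwise $\|\tilde z-x_{k+1}\|\le\|s_k\|\le2R$. In both cases, $\|\tilde z-x^*\|\le3R$.

The point $\hat z=x_{k+1}+2\phi_{k+1}\theta p_k$ is a convex combination of $x_{k+1}$ and $\tilde z$. The weight of $\tilde z$ is $\theta/\vartheta\le1-|\omega|$. Thus

$$\|\hat z-x^*\|^2\le9R^2-8|\omega|R^2. \tag{3.3}$$

By (2.7),

$$z_{k+1}=\hat z-\frac{2\phi_{k+1}(1+\theta\omega)}{G_{k+1}^2}g_{k+1}.$$

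Also $g_{k+1}^T(\hat z-x^*)\ge\phi_{k+1}(1+2\theta\omega)$. Expanding the square gives

$$\|z_{k+1}-x^*\|^2\le\|\hat z-x^*\|^2-\frac{4\phi_{k+1}^2(1+\theta\omega)\theta\omega}{G_{k+1}^2}. \tag{3.4}$$

The right side is at most $\|\hat z-x^*\|^2+4|\omega|R^2$. Together with (3.3), this proves the claim for $k+1$. □

For $P>0$, define $\tau=\tau(P)\in(0,\infty]$ by

$$\frac1\tau=MP+(QP^2)^{2/3}. \tag{3.5}$$

The next lemma shows that steps with $t_k$ small compared with $\tau$ are nearly quadratic, and that all other steps decrease $f$ substantially.

**Lemma 3.2** Suppose that $P_k\le P$. Then

$$D_k\ge c\min\{t_k,\tau\}. \tag{3.6}$$

If also $P_{k-1}\le P$ and $\zeta:=(t_{k-1}+t_k)/\tau\le1$, then

$$|E_k|\le C\zeta\sqrt{t_kt_{k-1}},\qquad \frac{2D_k}{t_k}\ge1-|\omega_k|-C\zeta. \tag{3.7}$$

**Proof.** Put $\tilde H(x)=H(x)+I/(P^2\tau)$. We have $M\le1/(P\tau)$ and $Q\le1/(P^2\tau^{3/2})$. By the arithmetic-geometric mean inequality, (2.5) implies

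$$|\nabla^3f(x)[u,v,v]|\le\frac{2\|u\|}{P\tau}\,v^T\tilde H(x)v.$$

Integrating along a segment in the convex set $\Omega$ gives

$$\tilde H(x')\preceq e^{2\|x'-x\|/(P\tau)}\tilde H(x)\qquad(x,x'\in\Omega). \tag{3.8}$$

Let $t'=\min\{t_k,\tau\}$, and suppose that $h_k'(t'/100)>-3/4$. Then $h_k''>25/t'$ at some point of $[0,t']$. By (3.8), throughout this interval,

$$h_k''\ge\frac{25}{e^2t'}-\frac1\tau\ge\frac2{t'}.$$

This gives $h_k'(t')\ge1$, contrary to $\omega_k\le1/2$. Hence $h_k'\le-3/4$ on $[0,t'/100]$, and (3.6) follows from (3.1).

For (3.7), note that any two points $x,x'$ on the steps $k-1$ and $k$ are at distance at most $\zeta P\tau$. By (3.8),

$$-C\zeta\tilde H(x_k)\preceq H(x)-H(x')\preceq C\zeta\tilde H(x_k). \tag{3.9}$$

For $j\in\{k-1,k\}$, the mean of $s_j^T\tilde Hs_j$ along step $j$ is at most $(1+\omega_j)t_j+t_j^2/\tau$. Hence $s_j^T\tilde H(x_k)s_j\le Ct_j$.

Let $\bar H_j$ be the mean of $H$ along step $j$. Then

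$$E_k=s_{k-1}^T(\bar H_k-\bar H_{k-1})s_k,$$

so (3.9) proves the first inequality in (3.7). It also gives $h_k''\le(1+\omega_k+C\zeta)/t_k$ on $[0,t_k]$. The second inequality now follows from

$$D_k=t_k-\int_0^{t_k}(t_k-t)h_k''(t)\,dt.$$

□

The following counting estimate is the source of the acceleration.

**Lemma 3.3** Let $I$ be a finite set of consecutive indices on which $\phi_k\le\Delta$ and $P_k\le P$. Then

$$|I|\le C\sqrt{L\Delta P^2V},\qquad V:=1+\frac{\Delta}{\tau(P)}+\sum_{k\in I}|\omega_k|. \tag{3.10}$$

**Proof.** We have $\sum_{k\in I}D_k\le\Delta$. By (3.2),

$$|I|\le CL\Delta P^2. \tag{3.11}$$

Let $I'$ be $I$ without its first element. For $k\in I'$, put

$$\eta_k=|\omega_{k-1}|+|\omega_k|+\frac{t_{k-1}+t_k}{\tau}.$$

By (3.6),

$$\sum_{k\in I'}\min\{1,\eta_k\}\le CV. \tag{3.12}$$

Call $k\in I$ *regular* if $k\in I'$ and $\eta_k\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant. At most $CV$ indices are not regular. By (3.11), their number is therefore at most $C\sqrt{L\Delta P^2V}$.

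Let $k$ be regular. By (2.3), $\theta_kc_{k-1}\le L_{k-1}\le L_k$. Hence (2.9) gives

$$\frac{\theta_kG_k^2}{t_{k-1}}\le3L_k,\qquad \frac{G_k^2}{t_k}\le L_k+2c_k.$$

Insert these bounds and (3.7) into (2.8), and discard the nonpositive middle term in the bracket. We obtain

$$c_k\le L_k+C\eta_k\Big(L_k+\frac{G_k^2}{t_k}\Big)\le L_k+C\eta_k(2L_k+2c_k).$$

For small $\eta_0$, this implies $c_k\le(1+C\eta_k)L_k$. With (2.3), (3.2) and (3.7), it follows that

$$1-\theta_{k+1}\le C\eta_k,\qquad G_k^2\le CLt_k\le CLD_k. \tag{3.13}$$

For the other indices we use $1-\theta_{k+1}\le1$. Together with (3.12), this gives

$$\sum_{k\in I}(1-\theta_{k+1})\le CV.$$

For $k\in I'$, the second identity in (2.7) yields

$$\frac{15}{16G_k^2}\le P_k^2-P_{k-1}^2+2(1-\theta_k)P^2.$$

Summing gives $\sum_{k\in I'}G_k^{-2}\le CP^2V$. If $N$ is the number of regular indices, then the Cauchy-Schwarz inequality and (3.13) give

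$$N^2\le\Big(\sum_{k\text{ regular}}G_k^2\Big)\Big(\sum_{k\text{ regular}}G_k^{-2}\Big)\le CL\Delta P^2V.$$

□

**Theorem 3.2** Suppose that Assumption (H) holds and that the steps of Algorithm 2.1 are admissible. Then

$$f(x_k)-f(x^*)\le C\left[\frac{(1+MR+S_k)LR^2}{k^2}+\frac{L^{3/4}Q^{1/2}R^{5/2}}{k^{3/2}}\right], \tag{3.14}$$

where $C$ depends only on $\delta$. In particular, if $S_k\le1$ for all $k$, the error is:

- $O((1+MR)LR^2/k^2)$ on quasi-self-concordant functions;
- $O(k^{-3/2})$ on every convex $C^4$ function with a bounded level set.

**Proof.** For $j\ge1$, put $\Delta_j=2^j\phi_k$ and

$$I_j=\{i\le k\mid\Delta_j/2\le\phi_i<\Delta_j\}.$$

These sets partition $\{1,\dots,k\}$. By Lemma 3.1, we may take $P=4R/\Delta_j$ on $I_j$. Then

$$\frac{\Delta_j}{\tau(P)}\le C\left[MR+\Big(\frac{Q^2R^4}{\Delta_j}\Big)^{1/3}\right].$$

Apply Lemma 3.3 and sum the resulting geometric series:

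$$k\le C\sqrt{\frac{(1+MR+S_k)LR^2}{\phi_k}}+C\,\frac{L^{1/2}Q^{1/3}R^{5/3}}{\phi_k^{2/3}}.$$

One of the two terms is at least $k/2$, which proves (3.14). □

Using (3.11) in place of (3.10) gives $\phi_k\le CLR^2/k$ without (2.5). Thus the method also keeps the usual bound of steepest descent.

To use growth of $f$ near $x^*$, we need a bound on $P_k$ that improves as the level sets shrink.

**Lemma 3.4** Suppose that, for $k\ge k_0$,

$$\|r_k\|^2\le Y_k\phi_k,\qquad g_k^Tr_k\ge(2-\xi_k)\phi_k,\qquad 0\le\xi_k\le\tfrac12. \tag{3.15}$$

Suppose also that $Y_k$ is nondecreasing and that $Y_k\phi_k$ and $\xi_k\phi_k$ are nonincreasing. Put

$$\tilde J_k=(2-\xi_k)\phi_kP_k^2+p_k^Tr_k,\qquad J_k=\max\{\tilde J_k,10Y_k\}.$$

Then, for $k\ge k_0$,

$$\tfrac12\phi_kP_k^2\le J_k\le3\phi_kP_k^2+10Y_k, \tag{3.16}$$

$$J_{k+1}\le\max\{J_k,10Y_{k+1}\}+2J_k\frac{\xi_k\phi_k-\xi_{k+1}\phi_{k+1}}{\phi_k}. \tag{3.17}$$

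**Proof.** The bound $|p_k^Tr_k|\le(\phi_kP_k^2+Y_k)/2$ proves (3.16).

Write $\theta=\theta_{k+1}$, $\omega=\omega_k$ and $\gamma=2-\xi_{k+1}$. From (2.7) and $r_{k+1}=r_k+t_kp_k$, we get the identity

$$\begin{aligned}\tilde J_{k+1}={}&\theta\tilde J_k+\theta P_k^2\big[t_k-2D_k-(1-\theta)\gamma\phi_{k+1}\big]+\theta P_k^2(\xi_k\phi_k-\xi_{k+1}\phi_{k+1})\\&+\frac{1+\theta\omega}{G_{k+1}^2}\big[\gamma\phi_{k+1}(1-\theta\omega)-g_{k+1}^Tr_{k+1}\big].\end{aligned} \tag{3.18}$$

By (2.3), $t_k-2D_k\le(1-\theta)t_k$. The second term is therefore nonpositive if $t_k\le\phi_{k+1}$. Otherwise $\phi_k=D_k+\phi_{k+1}\le2t_k$, and that term is at most

$$(1-\theta)\frac{\|s_k\|^2}{t_k}\le8(1-\theta)Y_k.$$

By (3.15), the last term is at most $2|\omega|\phi_{k+1}/G_{k+1}^2$. Since $|\omega|\le1-\theta$ and $G_{k+1}\ge\phi_{k+1}/\|r_{k+1}\|$, this is at most $2(1-\theta)Y_{k+1}$. These bounds and (3.16) prove (3.17). □

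If $Q=0$, then (2.5) implies

$$H(x')\preceq e^{M\|x'-x\|}H(x)\qquad(x,x'\in\Omega). \tag{3.19}$$

Applying this on the segment $[x^*,x_k]$ gives

$$g_k^Tr_k\ge2e^{-M\|r_k\|}\phi_k\ge(2-2M\|r_k\|)\phi_k.$$

Consequently, if $\|r_k\|^2\le Y\phi_k$ with $Y$ constant, then (3.15) holds with

$$\xi_k=2M\sqrt{Y\phi_k}$$

from the first index $k_0$ at which this number is at most $1/2$. For this choice,

$$\xi_k\phi_k-\xi_{k+1}\phi_{k+1}\le\tfrac32\xi_kD_k,\qquad \sum_{k\ge k_0}\frac{\xi_kD_k}{\phi_k}\le2\xi_{k_0}\le1. \tag{3.20}$$

**Theorem 3.3** Suppose that Assumption (H) holds with $Q=0$ and that $f$ is $\mu$-strongly convex. Put $\kappa=L/\mu$. If the steps of Algorithm 2.1 are admissible and $\sum_k|\omega_k|\le1$, then, for $0<\varepsilon<1$, the inequality $\phi_k\le\varepsilon\phi_1$ holds after at most

$$C\sqrt\kappa\,(1+MR)\Big(\sqrt{1+MR}+\log\frac1\varepsilon\Big) \tag{3.21}$$

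iterations.

**Proof.** Take $Y=2/\mu$ and define $k_0$ as above. For $k<k_0$, we have $\phi_k>\mu/(32M^2)$. Lemma 3.1 then gives $\phi_kP_k^2\le C(MR)^2/\mu$.

By (2.7) and $\phi_k/G_k^2\le Y$, the quantity $\phi_kP_k^2$ increases by at most $Y$ in one step, and its initial value is at most $Y$. Hence $J_{k_0}\le C(1+MR)^2/\mu$. By (3.17) and (3.20), $J_k\le e^3J_{k_0}$ for $k\ge k_0$. Therefore

$$\phi_kP_k^2\le C(1+MR)^2/\mu\qquad\text{for all }k. \tag{3.22}$$

Apply Lemma 3.3 to the sets $\{k\mid\Delta/2<\phi_k\le\Delta\}$, where $\Delta=2^{-j}\phi_1$ and $j\ge0$.

For the sets with $M^2\Delta>\mu$, use $P=4R/\Delta$. Their sizes sum to at most $C\sqrt\kappa(1+MR)^{3/2}$.

For the other sets, (3.22) allows $P=C(1+MR)/\sqrt{\mu\Delta}$. Each then has size at most

$$C\sqrt\kappa(1+MR)\left[1+\sqrt{1+MR}\,\Big(\frac{M^2\Delta}{\mu}\Big)^{1/4}\right].$$

At most $1+\log_2(1/\varepsilon)$ sets are needed, and the second term in the bracket forms a geometric series. This proves (3.21). □

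The method also adapts to singular minimizers.

**Theorem 3.4** Let $f$ be convex and of class $C^4$. Suppose that

$$f(x)-f(x^*)\ge\nu\|x-x^*\|^4$$

near $x^*$ for some $\nu>0$. If the steps of Algorithm 2.1 are admissible and $\sum_k|\omega_k|<\infty$, then $\phi_k=O(k^{-4})$ from every starting point.

**Proof.** In this proof, implied constants may depend on $f$ and on the sequence of iterates. The minimizer is unique and the level sets are bounded. Thus Assumption (H) holds, and $x_k\to x^*$ by Theorem 3.2.

We first verify (3.15). Put $r=x-x^*$, $\phi=f(x)-f(x^*)$ and $A_j=\nabla^jf(x^*)[r,\dots,r]$. Taylor's formula gives

$$\phi=\frac{A_2}2+\frac{A_3}6+\frac{A_4}{24}+o(\|r\|^4),\qquad \nabla f(x)^Tr-2\phi=\frac{A_3}6+\frac{A_4}{12}+o(\|r\|^4).$$

Write $r=u+v$, where $u\in\ker H(x^*)$ and $v\perp\ker H(x^*)$. Then $\|v\|^2=O(A_2)$.

The nonnegative function $x\mapsto u^TH(x)u$ vanishes at $x^*$. Hence $\nabla^3f(x^*)[u,u,\cdot]=0$ and $\nabla^4f(x^*)[u,u,u,u]\ge0$. It follows that

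$$A_3=O(\|r\|A_2),\qquad A_4\ge-O(\|r\|^3\|v\|)\ge-O\big(\|r\|(A_2+\|r\|^4)\big).$$

Since $\|r\|^4=O(\phi)$, the first expansion gives $A_2=O(\phi)$. The second then gives $\nabla f(x)^Tr\ge(2-o(1))\phi$. Thus (3.15) holds for large $k$ with

$$\xi_k=\tfrac14,\qquad Y_k=(\nu\phi_k)^{-1/2}.$$

Put $W_k=J_k/Y_k$ and $\lambda=D_k/\phi_k$. Then $Y_k/Y_{k+1}=\sqrt{1-\lambda}$, and (3.17) gives

$$W_{k+1}\le\max\Big\{\sqrt{1-\lambda}\,\Big(1+\frac\lambda2\Big)W_k,\ 10+\frac{W_k}2\Big\}\le\max\{W_k,20\}.$$

By (3.16), $P_k=O(\phi_k^{-3/4})$.

On the set $\{k\mid\Delta/2<\phi_k\le\Delta\}$ we may therefore take $P=O(\Delta^{-3/4})$. By (3.5), $\Delta/\tau(P)$ is bounded for $\Delta\le\phi_1$. Lemma 3.3 shows that this set has $O(\Delta^{-1/4})$ elements. Summing over $\Delta=2^{-j}\phi_1$ proves the theorem. □

Theorem 3.4 applies to the Powell singular function and its extended version [24], which are among the test problems of [6]. The order $k^{-4}$ is the one known for suitably restarted accelerated methods under quartic growth, whereas the corresponding bound for the gradient method is $k^{-2}$ [25]. Faster local convergence is known for a different method that uses the optimal value [26].

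## 4 Comparison with the FR and VLS methods

Throughout this section the line search is exact, so $\omega_k=0$ and $g_k^Td_k=-G_k^2$. The FR and DY methods then coincide and are given by (2.4) with $\theta_k=1$. The VLS method is given by (2.4) with

$$\theta_k=\Big(1-\frac{g_k^Tg_{k-1}}{G_k^2}\Big)_+. \tag{4.1}$$

Our first result shows that, on quasi-self-concordant functions, the damping in (2.3) is needed only to obtain a moderate constant.

**Theorem 4.1** Suppose that Assumption (H) holds with $Q=0$. The FR method with exact line search and without restarts satisfies

$$\phi_k\le2\phi_1\exp\left(-\frac{k-1}{K\sqrt{LR^2/\phi_1}}\right), \tag{4.2}$$

where $K$ depends only on $MR$. Consequently $\phi_k\le K'LR^2/k^2$, where $K'$ also depends only on $MR$. If $f$ is $\mu$-strongly convex, the denominator in (4.2) is at most $K\sqrt{2\kappa}$.

**Proof.** In this proof, $K$ denotes constants that depend only on $MR$. Apply (3.19) along a ray from $x^*$ to the boundary of $\Omega$. This gives

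$$\|r_k\|^2\le Y\phi_k,\qquad Y=e^{MR}R^2/\phi_1.$$

Along a step, $D_k=\int_0^{t_k}th_k''(t)\,dt$ and $\int_0^{t_k}h_k''(t)\,dt=1$. Hence (3.19) also gives

$$t_k\le2e^{M\|s_k\|}D_k\le KD_k. \tag{4.3}$$

We claim that

$$\phi_kP_k^2\le KY\qquad\text{for all }k. \tag{4.4}$$

Define $\xi_k$ and $k_0$ as before (3.20). For $k<k_0$, we have $\phi_k\ge\phi_1/K$.

In the notation of Lemma 3.1, we now have $\hat z=z_k+(t_k-2D_k)p_k$, and (3.4) holds with $\omega=0$. Put $\ell_k=R+\|z_k-x^*\|$. Since $\ell_k\ge2\phi_kP_k$, (4.3) gives

$$\ell_{k+1}\le\ell_k+t_kP_k\le\Big(1+\frac{KD_k}{\phi_k}\Big)\ell_k.$$

We have $\ell_1\le2R$ and $\sum_{i<k}D_i/\phi_i\le\log(\phi_1/\phi_k)$. Thus $\ell_k\le KR$ for $k<k_0$, which proves (4.4) for these indices. One more step adds at most $Y$ to $\phi_kP_k^2$, so (4.4) also holds at $k_0$.

For $k\ge k_0$, we have $M\|s_k\|\le\xi_k\le1/2$. By (4.3), $t_k-2D_k\le4\xi_kD_k$. Identity (3.18) with $\theta=1$ and $\omega=0$, together with (3.16) and (3.20), gives

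$$J_{k+1}\le\Big(1+\frac{11\xi_kD_k}{\phi_k}\Big)J_k.$$

The product of these factors is at most $e^{11}$. This proves (4.4).

It follows that the whole path has bounded length:

$$\sum_k\|s_k\|=\sum_kt_kP_k\le K\sqrt Y\sum_k\frac{D_k}{\sqrt{\phi_k}}\le KR. \tag{4.5}$$

Put $\Lambda_k=L+2c_k$. Then $\Lambda_1=L$, and (2.9) gives $\Lambda_k\ge(G_k^2+G_{k+1}^2)/t_k$. The argument for (3.7), with (3.19) in place of (3.8), gives

$$|E_k|\le\eta_k\sqrt{t_kt_{k-1}},\qquad\eta_k=KM(\|s_{k-1}\|+\|s_k\|).$$

By (2.8),

$$\Lambda_k-\Lambda_{k-1}\le2\eta_k\sqrt{\Lambda_k\Lambda_{k-1}}.$$

Hence $\Lambda_k\le(1+2\eta_k)^2\Lambda_{k-1}$. By (4.5), $\Lambda_k\le KL$, and therefore $G_k^2\le KLD_k$.

Let $I=\{k\mid\Delta/2<\phi_k\le\Delta\}$. We have $\sum_{k\in I}G_k^2\le KL\Delta$. By (2.7), $P_k^2=\sum_{i\le k}G_i^{-2}$, so (4.4) gives $\sum_{k\in I}G_k^{-2}\le KY/\Delta$. The Cauchy-Schwarz inequality yields $|I|^2\le KLY$, which proves (4.2).

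The remaining assertions follow from $e^{-a}\le2/a^2$ for $a>0$, from $\phi_1\le LR^2/2$, and, under strong convexity, from $\mu R^2/2\le\phi_1$. □

Formula (4.1) allows $\theta_k$ to exceed one. A single large value can remove the acceleration permanently.

**Theorem 4.2** There is an absolute constant $C$ with the following property. For every sufficiently large $\kappa$, there are a $\mu$-strongly convex function $f\in C^\infty(\mathbb R^3)$ and a starting point satisfying Assumption (H) with $L/\mu=\kappa$, $Q=0$ and $MR\le1$, such that the VLS method with exact line search satisfies

$$\phi_k\ge\frac{\phi_1}{10}\Big(1-\frac C\kappa\Big)^k\qquad\text{for all }k. \tag{4.6}$$

The PRP method with exact line search generates the same iterates.

**Proof.** Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put $\rho=2/\sqrt\kappa$ and

$$q(u,v,w)=\frac{u^2}2+\rho^2\Big(\frac{v^2}2+w^2\Big),\qquad f=q+a\rho^2\psi(v)\sin u,$$

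where $a>0$ is a small absolute constant.

The second and third derivatives of $f-q$ are $O(a\rho^2)$. Hence we may take $\mu=\rho^2/2$, $L=2$, $Q=0$ and $M=O(a)$. The minimizer is the origin.

Choose $x_1=(u_1,1,1/2)$, where $u_1+a\rho^2\cos u_1=-\rho^3$. Then

$$u_1=-a\rho^2+O(\rho^3),\qquad g_1=\rho^2(-\rho,1,1),\qquad\phi_1=\tfrac34\rho^2+O(\rho^4).$$

Strong convexity gives $R\le2$, so $MR\le1$ when $a$ is small. We now fix $a$ and let $\rho$ be small.

The minimizer of $q$ on the first search line is

$$x_2=\big(\rho U,\ \tfrac12+O(\rho),\ O(\rho)\big),\qquad U=\tfrac12-\tfrac34a\rho+O(\rho^2).$$

Since $f=q$ near this point, it also minimizes $f$ on the line. We have $\phi_2=\rho^2/4+O(\rho^3)$, so the ellipsoid $\{q\le\phi_2\}$ lies in $\{v<0.8\}$. By convexity, this ellipsoid is the level set $\{f\le\phi_2\}$. All later steps therefore see only $q$.

Since $g_2^Tg_1=0$, we have $\theta_2=1$ and

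$$\beta_2=\frac{U^2}{2\rho^2}\big(1+O(\rho^2)\big).$$

With $m=1-2/U$, it follows that

$$\frac{2d_2}{U^2}=\big(\rho m+O(\rho^3),\ -1+O(\rho^2),\ -1+O(\rho^2)\big).$$

Along this vector, the slope is $-2\rho^2+O(\rho^4)$ and the second derivative is $(m^2+3)\rho^2+O(\rho^4)$. The first coordinate of $x_3$ is thus

$$\rho\Big(U+\frac{2m}{m^2+3}\Big)+O(\rho^3).$$

As a function of $U$, the expression in parentheses vanishes at $1/2$ and has derivative $1/3$ there. Consequently,

$$x_3=\big(-\tfrac14a\rho^2+O(\rho^3),\ \tfrac13+O(\rho),\ -\tfrac16+O(\rho)\big).$$

This gives

$$\phi_3=\frac{\rho^2}{12}+O(\rho^3),\qquad G_3^2=O(\rho^4),\qquad g_3^Tg_2=-\frac{a\rho^3}8+O(\rho^4).$$

By (4.1), $\theta_3\ge c/\rho$ for an absolute constant $c>0$. By (2.7),

$$P_3\ge\theta_3P_2\ge\theta_3/G_1\ge c\rho^{-3}/2. \tag{4.7}$$

For $k\ge3$ we have $E_k=0$. Inductively, (2.8) and (4.1) give $c_k=0$ and $\theta_{k+1}=1$. The truncation in (4.1) is never active, so the PRP iterates are the same.

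On the quadratic, $t_k=2D_k$ and $g_k^Tr_k=2\phi_k$. Identity (3.18), with $\xi_k=0$, shows that

$$2\phi_kP_k^2+p_k^Tr_k$$

is constant for $k\ge3$. Also $|p_k^Tr_k|\le\phi_kP_k^2+1/(2\rho^2)$. Using (4.7), we obtain

$$3\phi_kP_k^2\ge\phi_3P_3^2-\rho^{-2}\ge c'\rho^{-4}$$

for an absolute constant $c'>0$. Therefore

$$D_k=\frac1{2p_k^T\nabla^2q\,p_k}\le\frac1{2\rho^2P_k^2}\le\frac{C\phi_k}{\kappa}\qquad(k\ge3).$$

Since $\phi_3/\phi_1\to1/9$ as $\rho\to0$, this proves (4.6). □

On the functions of Theorem 4.2, Algorithm 2.1 and the FR method with exact line search need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for $\varepsilon\le1/2$, with absolute constants. For $\varepsilon\le1/100$, the VLS and PRP methods need $\Omega(\kappa\log(1/\varepsilon))$ iterations. This is a worst-case comparison and does not predict their relative performance on a particular test set.
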